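# Distributed Locality Sensitive Hashing with Optimal Network Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

A similarity search index that is spread over $M$ machines should keep every machine lightly loaded and send every query to few machines. The Layered LSH scheme of Bahmani, Goel and Shinde uses $O(\sqrt{\log n})$ network calls per query on $n$ points, but it separates far points only with constant probability. At the separation needed to fill $M$ machines evenly, its bound is no better than broadcast. We determine the optimal exponent of the network cost in Euclidean space. If no ball of radius $R$ contains more than $n/M$ data points, then $M^{r^2/R^2+o(1)}$ calls reach any given neighbor within distance $r$ with probability $1-o(1)$. Each point is stored once, each machine holds at most $\lceil(1+o(1))n/M\rceil$ points, and queries are routed without any knowledge of the data. With data-dependent routing, we extend the bound to every data set, using a local radius in place of $R$, and obtain the full tradeoff with replication. Matching lower bounds hold even when the router knows all the data. We also prove that every scheme with a pairwise separation guarantee like that of Layered LSH has a strictly larger exponent.

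## 1 Introduction

A similarity search index returns the data points that lie near a query point. In high dimension, the standard tool for building one is Locality Sensitive Hashing (LSH) [2]. When the data does not fit on one machine, two goals compete. Keeping nearby points together lets a query contact few machines, while spreading the points out keeps any one machine from being overloaded.

Bahmani, Goel and Shinde [1] proposed Layered LSH to meet both goals, and proved a tradeoff between them. In this paper we give schemes that attain the optimal tradeoff, up to a factor $M^{o(1)}$ on $M$ machines. We first review what is known, then outline the schemes and list the results.

### 1.1 Background

**The (Key, Value) Model:** Each data point is stored under a key, and each query is sent to the machines responsible for a list of keys. The network cost $f_q$ of a query $q$ is the number of messages sent. A machine that receives $q$ searches its own points, using any local index.

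**Layered LSH:** The scheme of [1] hashes the $k$-dimensional bucket labels of Entropy LSH [3] a second time, with bin width $D$, where $k=\Theta(\log n)$. Its main theorem is that $f_q=O(k/D)$ with high probability [1, Theorem 8]. For $D=\Theta(\sqrt k)$ the cost is $O(\sqrt{\log n})$, and two far points get different keys with constant probability [1, Theorem 11 and Corollary 12].

Constant separation allows one machine to hold a constant fraction of the data. In fact it can be achieved with $O(1)$ calls, by hashing the keys to a constant number of machines. The real question is therefore how the cost grows with $M$. To bound the load by $O(n/M)$ through pairwise collisions, far points must collide with probability $O(1/M)$. The proof in [1] then requires $D=O(\sqrt k/M)$, and the cost bound becomes $O(M\sqrt{\log n})$.

**Near-Linear Space Indexes:** The closest later results concern a single machine. They return one point within distance $cr$ of the query when some point lies within distance $r$. In near-linear space, Kapralov [4] obtained a query time exponent of about $4/c^2$. Data-independent filters give $4c^2/(c^2+1)^2$ [5, 6], and data-dependent filters give $(2c^2-1)/c^4$ [6].

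Suppose that every ball of radius $R$ holds few data points. Then nearly all points are at distance at least $R$ from any query, so these results apply with $c=R/r$. Writing $\rho=r^2/R^2$, the last two exponents are $4\rho/(1+\rho)^2$ and $2\rho-\rho^2$. Our exponent is $\rho$, which is smaller than both for every $0<\rho<1$.

### 1.2 Overview of Our Schemes

The first scheme, **Capped LSH**, puts a hard cap on the number of points per key. A point whose key is full moves to the next of $O(\log M)$ independent layers. A query probes all layers, so it need not know which keys are full. The cap helps because the collision probability of two far points can be dominated by rare, very crowded keys, which together hold few of the points. We bound the number of rejected points directly, by following the posterior distribution of a random data point observed in Gaussian noise.

The second scheme, **Centered LSH**, gives each point a score that performs a random walk. Each step is a random projection of the direction from a weighted geometric median to the point. These directions have weighted sum zero, which keeps the number of high-scoring points under control for every data set.

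### 1.3 Our Results

In the upper bounds, each near neighbor is reached with probability at least $1-e^{-\sqrt{\ln M}}$. Their $o(1)$ terms depend only on $M$, and not on $n$ or the dimension.

1. If no ball of radius $R$ contains more than $n/M$ points, Capped LSH has cost $M^{r^2/R^2+o(1)}$ and maximum load $\lceil(1+o(1))n/M\rceil$ (Theorem 9). If each data point has at most $n/M$ data points closer than $cr$, the cost is $M^{2/c^2+o(1)}$ (Corollary 10). As in [1], routing is independent of the data.

2. For every data set, Centered LSH achieves the same bounds with $R$ replaced by a local radius at the neighbor. More generally, $M^{\sin^2\theta+o(1)}$ copies per point and $M^{\sin^2\phi+o(1)}$ calls per query suffice when $\sin(\theta+\phi)\ge r/R$ (Theorem 14).

3. All of these exponents are optimal (Theorem 18).

4. Any hash function under which points $cr$ apart collide with probability at most $1/M$ needs $M^{4c^2/(c^4+4)-o(1)}$ keys per query (Theorem 19). This exponent exceeds $2/c^2$ for every $c>\sqrt2$. For example, at $c=2$ it is $4/5$, against $1/2$ for Capped LSH.

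Section 2 defines the model. Section 3 presents and analyzes the two schemes, and Section 4 proves the lower bounds. Section 5 discusses related work and the origins of our tools, and Section 6 concludes.

## 2 Preliminaries

Let $S\subset\mathbb R^d$ be a set of $n\ge M$ distinct points. Throughout,
$$\Lambda=\ln M,\qquad \epsilon=\Lambda^{-1/5},\qquad \delta=e^{-\sqrt\Lambda}.$$
We assume that $M$ exceeds an absolute constant, since otherwise broadcast costs $O(1)$. The constants in $O(\cdot)$ are absolute. Running times count operations on real numbers.

**Distributed Search:**

**Definition 1.** A *scheme* randomly chooses sets $S_1,\dots,S_M\subseteq S$ and a *router* $F$, which maps each $q\in\mathbb R^d$ to a subset of $[M]$. The *load* is $\max_i|S_i|$, and the *network cost* of $q$ is $f_q=|F(q)|$. The query $q$ *reaches* $p$ if $p\in S_i$ for some $i\in F(q)$. The router is *oblivious* if it depends only on the numerical parameters and the random seed.

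As usual for LSH, the data, its insertion order and the query are fixed before the seed is drawn.

**Local Radius:** A query whose neighbors fill many machines must contact many machines. The cost therefore has to depend on the density of the data.

**Definition 2.** For $K\ge1$ and $p\in S$, let $R_K(p)$ be the least radius of a closed ball that contains more than $K$ points of $S$, one of which is $p$. The set $S$ is *$(R,K)$-spread* if every open ball of radius $R$ contains at most $K$ of its points. Equivalently, $R_K(p)\ge R$ for all $p\in S$.

**Fact 3.** The radius of the smallest ball enclosing a finite set $A$ satisfies
$$\operatorname{rad}(A)^2=\max_w\ \tfrac12\sum_{x,y\in A}w_xw_y\|x-y\|^2,$$
where $w$ ranges over the probability distributions on $A$.

Indeed, the expression being maximized equals $\min_z\sum_xw_x\|x-z\|^2\le\operatorname{rad}(A)^2$. Equality holds when $w$ writes the center of the ball as a convex combination of points of $A$ on its boundary.

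**From Keys to Machines:** Both schemes use the following *packing rule*. Suppose that at most $n'$ items are stored, with at most $C$ under any key. Let $b=\lceil CM/(\delta^4n')\rceil$, and form $\lfloor M/b\rfloor$ disjoint groups of $b$ machines. Give every machine capacity $\lceil(1+3\delta)n'/M\rceil$.

Map the keys to the groups by a $2\lceil\Lambda\rceil$-wise independent uniform hash function, drawn independently of everything else. An item goes to a machine with room in its key's group. If that group is full, the item goes to any machine with room. A query probes a key by contacting all $b$ machines of its group.

**Lemma 4.** *If $b\le\sqrt M$, then with probability at least $1-1/M$ every item is stored in its key's group.*

*Proof.* Let $k=2\lceil\Lambda\rceil$ and $\nu=n'/\lfloor M/b\rfloor$, so that $C/\delta^4\le\nu\le(1+\delta)bn'/M$. Bellare and Rompel [15] showed that for even $k\ge4$, a sum $X$ of $k$-wise independent $[0,1]$-valued variables satisfies
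$$\Pr[|X-\mathbb EX|\ge A]\le 8\big((k\,\mathbb EX+k^2)/A^2\big)^{k/2}.$$
Let $CX$ be the number of items hashed to a fixed group. Then $\mathbb EX\le\nu/C$, and $k\le\nu/C$. Taking $A=\delta\nu/C$ gives
$$\Pr[CX>(1+\delta)\nu]\le8(2k\delta^2)^{k/2}\le 8M^{-3}.$$
The capacity of a group is at least $(1+\delta)\nu$, so a union bound over the groups completes the proof. ∎

## 3 Distributed LSH

### 3.1 Capped LSH

Let $0<r\le R$, $\rho=r^2/R^2$ and $K=\Lambda n/M$. We assume that $S$ is $(R,K)$-spread, which is weaker than being $(R,n/M)$-spread. Rescale the space so that $R^2=\epsilon$.

**Embedding:** Let $D=\lceil32\epsilon^{-4}\ln n\rceil$, and draw independent standard Gaussian vectors $a_1,\dots,a_D\in\mathbb R^d$. Map each point to the unit vector
$$\psi(x)=D^{-1/2}\big(\cos\langle a_i,x\rangle,\ \sin\langle a_i,x\rangle\big)_{i\le D}\in\mathbb R^{2D}.$$

**Parameters:** Let $\bar\Phi$ be the upper tail of the standard normal distribution, and set
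$$R_1^2=\epsilon(1-5\epsilon),\qquad t^2=\frac{2\Lambda}{(1-\epsilon)R_1^2},\qquad \ell=\lceil\epsilon^{-2}\rceil,\qquad N=\Big\lceil\frac{\Lambda}{\bar\Phi(t/\sqrt\ell)}\Big\rceil.$$
We have $t^2/\ell=\Theta(\epsilon\Lambda)$, and $\bar\Phi(u)\ge e^{-u^2/2}/(6u)$ for $u\ge1$. Hence $N=M^{O(\epsilon)}$ and
$$N^\ell\le\Lambda^{2\ell}e^{t^2/2}.\tag{3.1}$$
The cap and the number of layers are
$$C=\big\lceil K(8\Lambda^{2\ell})^{1/\epsilon}\big\rceil,\qquad J=\lceil2\log_2M\rceil.$$
Since $\ln(C/K)=O(\Lambda^{3/5}\ln\Lambda)$, we have $C\le M^{O(\epsilon)}n/M$. For queries, set
$$\zeta^2=\epsilon(\rho+\epsilon),\qquad t'=(1-\zeta^2/2)\,t-2\zeta\Lambda^{1/4}>0,\qquad L=\big\lceil\delta^{-2}N^\ell e^{-t'^2/2}\big\rceil.$$

**Layers:** There are $J$ independent layers, with disjoint sets of keys. A layer consists of independent standard Gaussian vectors $g_{i,j}\in\mathbb R^{2D}$ for $i\in[\ell]$ and $j\in[N]$. Its keys are the tuples $\kappa\in[N]^\ell$. To a key we attach the standard Gaussian vector $g_\kappa=\ell^{-1/2}\sum_ig_{i,\kappa_i}$. The key $h(x)$ of a point $x$ is the one that maximizes $\langle g_\kappa,\psi(x)\rangle$. It is found by maximizing over each coordinate of $\kappa$ separately.

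**Preprocessing:** Insert the points one at a time. A point is stored under its key in the first layer where that key holds fewer than $C$ points. A point rejected by all layers is stored under a special key $\bot$. Apply the packing rule with $n'=n$.

**Query Time:** In each layer, list the keys with $\langle g_\kappa,\psi(q)\rangle\ge t'$, stopping after $L$ keys. Probe the listed keys and $\bot$.

### 3.2 Analysis of Capped LSH

The analysis has three steps. Lemma 5 shows that the embedding keeps the data spread. Lemmas 6 and 7 show that a layer accepts, in expectation, at least half of the points offered to it. Lemma 8 shows that a query is likely to list its neighbor's key.

Fix $q\in\mathbb R^d$ and $p\in S$ with $\|p-q\|\le r$.

**Lemma 5.** *With probability at least $1-1/M$, both of the following hold:*

*(i) $\|\psi(p)-\psi(q)\|\le\zeta$;*

*(ii) every open ball of radius $R_1$ contains $\psi(x)$ for at most $K$ points $x\in S$.*

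*Proof.* The inner product $\langle\psi(x),\psi(y)\rangle$ is an average of $D$ independent variables in $[-1,1]$, each with mean $e^{-\|x-y\|^2/2}$. By Hoeffding's inequality, except with probability $n^2\cdot2e^{-D\epsilon^4/8}\le1/M$, all $x,y\in S\cup\{q\}$ satisfy
$$\Big|\,\|\psi(x)-\psi(y)\|^2-2\big(1-e^{-\|x-y\|^2/2}\big)\Big|\le\epsilon^2.$$
This gives (i), because $r^2+\epsilon^2=\zeta^2$.

For (ii), let $A\subseteq S$ be mapped into such a ball. For $x,y\in A$, put $z=(\|\psi(x)-\psi(y)\|^2+\epsilon^2)/2\le2\epsilon$. Then
$$\|x-y\|^2\le-2\ln(1-z)\le2z+2z^2\le\|\psi(x)-\psi(y)\|^2+9\epsilon^2.$$
By Fact 3, $\operatorname{rad}(A)^2\le R_1^2+\frac92\epsilon^2<R^2$. Hence $|A|\le K$. ∎

The next lemma is the main step. It bounds the overflow of one key without using pairwise collision probabilities.

**Lemma 6.** *Let $x_1,\dots,x_m$ be unit vectors such that every open ball of radius $R_1$ contains $x_i$ for at most $K$ indices $i$. Let $g$ be a standard Gaussian vector, and let $V=|\{i:\langle g,x_i\rangle\ge t\}|$. Then for $0<\lambda<1$,*
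$$\mathbb E(V-C)_+\le m\,e^{-t^2/2}\,C^{-\lambda}\Big(K^\lambda+m^\lambda e^{-\lambda(1-\lambda)R_1^2t^2/2}\Big).$$

*Proof.* Let $I$ be uniform in $[m]$, and let $Y_s=sx_I+B_s$, where $B$ is an independent Brownian motion. Given the path of $Y$ up to time $s$, the posterior distribution of $I$ is
$$\pi_s(i)=\frac{e^{\langle Y_s,x_i\rangle}}{\sum_je^{\langle Y_s,x_j\rangle}}.$$
Let $\mu_s=\sum_i\pi_s(i)x_i$ be the posterior mean. The process $\tilde B_s=Y_s-\int_0^s\mu_u\,du$ is a continuous martingale in the filtration of $Y$, so it is a Brownian motion by Lévy's characterization. Itô's formula gives
$$d\pi_s(i)=\pi_s(i)\langle x_i-\mu_s,\,d\tilde B_s\rangle.$$

Let $\Psi(s)=\mathbb E\sum_i\pi_s(i)^{1-\lambda}$, and apply Itô's formula again. The stochastic integrals have bounded integrands, so
$$\Psi'(s)=-\frac{\lambda(1-\lambda)}2\ \mathbb E\sum_i\pi_s(i)^{1-\lambda}\|x_i-\mu_s\|^2.$$
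At most $K$ indices have $\|x_i-\mu_s\|<R_1$. By Hölder's inequality, they contribute at most $K^\lambda$ to $\sum_i\pi_s(i)^{1-\lambda}$. Thus
$$\Psi'(s)\le-\tfrac12\lambda(1-\lambda)R_1^2\,\big(\Psi(s)-K^\lambda\big).$$
Since $\Psi(0)=m^\lambda$, we obtain
$$\Psi(t^2)\le K^\lambda+m^\lambda e^{-\lambda(1-\lambda)R_1^2t^2/2}.\tag{3.2}$$

Now let $w_i=e^{t\langle g,x_i\rangle-t^2/2}$ and $W=\sum_iw_i$. Every index counted by $V$ has $w_i\ge e^{t^2/2}$, and at most $C$ indices have $w_i\ge W/C$. Therefore
$$(V-C)_+\le e^{-t^2/2}\sum_iw_i\,\mathbf 1[w_i<W/C]\le e^{-t^2/2}C^{-\lambda}\,W\sum_i(w_i/W)^{1-\lambda}.$$
The vector $Y_{t^2}/t$ has density $W/m$ with respect to the law of $g$, and at $g=Y_{t^2}/t$ we have $w_i/W=\pi_{t^2}(i)$. So the right side has expectation $me^{-t^2/2}C^{-\lambda}\Psi(t^2)$, and (3.2) finishes the proof. ∎

From now on, fix an embedding $\psi$ that satisfies the conclusions of Lemma 5. Call $x$ *regular* in a layer if $\langle g_{h(x)},\psi(x)\rangle\ge t$. This holds whenever $\max_j\langle g_{i,j},\psi(x)\rangle\ge t/\sqrt\ell$ for every $i$. By the choice of $N$, each point is irregular with probability at most $\ell/M$.

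**Lemma 7.** *With probability at least $1-1/M$, at most $n/M$ points are stored under $\bot$.*

*Proof.* Condition on the set $U$ of points offered to a layer. This set is independent of the layer's vectors. Let $V_\kappa=|\{x\in U:\langle g_\kappa,\psi(x)\rangle\ge t\}|$. The number of rejected points is at most the number of irregular points plus $\sum_\kappa(V_\kappa-C)_+$.

Apply Lemma 6 with $\lambda=\epsilon$. By the choice of $t$, the expression in parentheses there equals $K^\epsilon+(|U|/M)^\epsilon\le2K^\epsilon$. Using (3.1), the expected number of rejected points is at most
$$|U|\Big(\frac\ell M+2\Lambda^{2\ell}(K/C)^\epsilon\Big)\le|U|\Big(\frac\ell M+\frac14\Big)\le\frac{|U|}2.$$
After $J$ layers, at most $n/M^2$ points remain in expectation. The claim follows from Markov's inequality. ∎

**Lemma 8.** *In each layer, $q$ lists $h(p)$ except with probability $\ell/M+2\delta^2$. Moreover, $L\le M^{\rho+O(\epsilon)}$.*

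*Proof.* Let $\alpha=\langle\psi(p),\psi(q)\rangle$. Then $\alpha\ge1-\zeta^2/2$ and $1-\alpha^2\le\zeta^2$. Condition on all the numbers $\langle g_{i,j},\psi(p)\rangle$. They determine $h(p)$, and they are independent of the components of the $g_{i,j}$ orthogonal to $\psi(p)$. Hence
$$\langle g_{h(p)},\psi(q)\rangle=\alpha\langle g_{h(p)},\psi(p)\rangle+\sqrt{1-\alpha^2}\,Z,$$
where $Z$ is standard normal. If $p$ is regular, this is below $t'$ only when $Z<-2\Lambda^{1/4}$, which has probability at most $\delta^2$.

The expected number of keys with $\langle g_\kappa,\psi(q)\rangle\ge t'$ is at most $N^\ell e^{-t'^2/2}$. So the list is cut short with probability at most $\delta^2$. This proves the first claim. The second follows from (3.1) and
$$\tfrac12(t^2-t'^2)\le t(t-t')=\tfrac12\zeta^2t^2+2\zeta t\Lambda^{1/4}=(\rho+O(\epsilon))\Lambda+O(\Lambda^{3/4}).\qquad∎$$

**Theorem 9.** *Let $0<r\le R$, and let $S$ be $(R,\Lambda n/M)$-spread. Capped LSH has an oblivious router and stores each point once. For every seed, its load is at most $\lceil(1+3\delta)n/M\rceil$, and every query has*
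$$f_q\le M^{r^2/R^2+O(\epsilon)}.$$
*For every $q\in\mathbb R^d$ and $p\in S$ with $\|p-q\|\le r$, the query $q$ reaches $p$ with probability at least $1-\delta$. The router runs in time $M^{O(\epsilon)}d\log n+M^{r^2/R^2+O(\epsilon)}$.*

*Proof.* The router uses only the seed and the parameters, and the packing rule enforces the load bound. The group size is $b=M^{O(\epsilon)}$, so $f_q\le b(JL+1)\le M^{\rho+O(\epsilon)}$.

On the event of Lemma 7, every key, including $\bot$, holds at most $C$ points, so Lemma 4 applies. If $p$ is stored in its key's group and $q$ lists $h(p)$ in every layer, then $q$ reaches $p$, whichever layer accepted it. By Lemmas 4, 5, 7 and 8, the failure probability is at most
$$3/M+J(\ell/M+2\delta^2)\le\delta.$$

To route a query, compute $\psi(q)$ and sort the $N$ scores $\langle g_{i,j},\psi(q)\rangle$ for each layer and each $i$. Then enumerate the keys depth first, in this sorted order, abandoning a prefix when its best completion falls below $t'$. Every retained prefix leads to a listed key. So listing and hashing take $\operatorname{polylog}M$ time per key. ∎

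The setting of [1] is phrased in terms of distances between pairs of points. For that setting we get the following.

**Corollary 10.** *Let $c>\sqrt2$. Suppose that each $p\in S$ has at most $n/M$ points of $S$, itself included, at distance less than $cr$. Then the conclusions of Theorem 9 hold with $2/c^2$ in place of $r^2/R^2$.*

*Proof.* Let $A\subseteq S$ have more than $\Lambda n/M$ points. At least a fraction $1-1/\Lambda$ of the ordered pairs in $A$ are at distance $cr$ or more. Fact 3 with uniform weights gives $\operatorname{rad}(A)^2\ge R^2:=(1-1/\Lambda)c^2r^2/2$. If $R\ge r$, apply Theorem 9. Otherwise $2/c^2>1-1/\Lambda$, and broadcast meets the bound. ∎

**Remark 11.** As in Layered LSH, a message contains only the query. The work spent on the local search, such as the number of Entropy LSH offsets, has no effect on the network cost. Using $j$ independent copies of the scheme lowers the miss probability to $\delta^j$, at $j$ times the cost and load.

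### 3.2.1 A note on the two kinds of guarantee

The load and cost bounds of Theorem 9 hold for every seed, and randomness affects only whether a given neighbor is reached. The same will be true of Theorem 14.

### 3.3 Centered LSH

We now drop the assumption on $S$ and let the router depend on the data. The placement has one parameter $\theta\in[0,\pi/2)$, which controls replication. Each query chooses a parameter $\phi\ge0$ with $\theta+\phi<\pi/2$, which controls its cost. In this subsection and the next, set
$$K=n/M^{\cos^2\theta},\qquad T=\lceil\Lambda^2\rceil,\qquad \eta=\sqrt{2\Lambda/T},\qquad a=\eta\cos\theta,\qquad a'=\eta\cos\phi,$$
$$\Delta=4\sqrt T,\qquad \Delta'=\Lambda^{3/10}\sqrt T,\qquad Q=e^{\eta\Delta}=e^{O(\sqrt\Lambda)},\qquad C=120\,QK.$$
Note that $\Delta'\ge\Delta$, $T\eta^2/2=\Lambda$ and $T\eta^4\le4$.

**Walks:** A *walk* is a random sequence of score functions $z_0,\dots,z_T:\mathbb R^d\to\mathbb R$, starting from $z_0=0$. At step $k$, let $\mu_k$ be the least-norm minimizer of
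$$\mu\mapsto\sum_{x\in S}e^{az_{k-1}(x)}\|x-\mu\|.$$
For $y\ne\mu_k$, let $u_k(y)=(y-\mu_k)/\|y-\mu_k\|$. By the subgradient condition for a minimum, we can define $u_k(\mu_k)$, of norm at most $1$, so that
$$\sum_{x\in S}e^{az_{k-1}(x)}u_k(x)=0.\tag{3.3}$$
Draw a fresh standard Gaussian vector $g_k\in\mathbb R^d$, and set
$$z_k(y)=z_{k-1}(y)+\langle g_k,u_k(y)\rangle.$$

For $x\in S$, let $\tau(x)$ be the first $k\in\{0,\dots,T-1\}$ such that $x$ is among the $\lfloor K\rfloor$ data points nearest to $\mu_{k+1}$, with ties broken in a fixed order. If there is no such $k$, let $\tau(x)=T$. Since $\mu_{k+1}$ is determined by $g_1,\dots,g_k$, this is a stopping time.

**Keys:** For each *level* $k\in\{0,\dots,T\}$, draw $N_k=\lceil2\Lambda Qe^{k\eta^2/2}\rceil$ walks. All walks are independent, and each one is a key. For a key of level $k$:

- a data point $x$ *qualifies* if $\tau(x)=k$ and $z_k(x)\ge ak-\Delta$;
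- a query $q$ *qualifies* if $z_k(q)\ge a'k-\Delta'$.

A key is *crowded* if more than $C$ data points qualify for it. Only keys of level $T$ can be crowded, since at most $K$ points qualify at any lower level. Define
$$L(\omega)=\big\lceil3\delta^{-2}(T+1)\Lambda Qe^{\eta\Delta'}M^{\sin^2\omega}\big\rceil=M^{\sin^2\omega+O(\epsilon)}.$$

**Preprocessing:** Let $\sigma=1$ if $\theta=0$, and $\sigma=L(\theta)$ otherwise. Store each data point under the first $\sigma$ uncrowded keys for which it qualifies, or under all of them if there are fewer. Apply the packing rule with $n'=\sigma n$.

**Query Time:** Probe the keys for which $q$ qualifies, stopping after $L(\phi)$ keys.

### 3.4 Analysis of Centered LSH

We first show that the lists are rarely cut short, and then that a query and its neighbor share a key.

**Lemma 12.** *A fixed data point qualifies for more than $L(\theta)$ keys with probability at most $\delta^2$. The same holds for a fixed query and $L(\phi)$.*

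*Proof.* The vector $u_k(y)$ has norm at most $1$ and is determined before $g_k$ is drawn. Hence $\mathbb Ee^{\lambda z_k(y)}\le e^{\lambda^2k/2}$. For $\lambda=\eta\cos\omega$, this gives
$$\Pr[z_k(y)\ge\lambda k-\Delta']\le e^{-\lambda^2k/2+\eta\Delta'}.$$
Multiply by $N_k\le3\Lambda Qe^{k\eta^2/2}$ and sum over $k$. The result is at most $\delta^2L(\omega)$. Now apply Markov's inequality with $\omega=\theta$ and with $\omega=\phi$. ∎

**Lemma 13.** *Let $p\in S$ and $\|p-q\|\le R_K(p)\sin(\theta+\phi)$.*

*(i) With probability at least $1-1/M$, both $p$ and $q$ qualify for some uncrowded key.*

*(ii) If $\theta=0$, then with probability at least $1-\delta^2$, the query $q$ qualifies for every key for which $p$ qualifies.*

*Proof.* Consider one walk, with law $P$, and write $\tau=\tau(p)$.

*A change of measure.* Let $1\le k\le\tau$. Then $p$ is not among the $\lfloor K\rfloor$ points nearest to $\mu_k$. So the closed ball centered at $\mu_k$ with $p$ on its boundary contains more than $K$ data points, and $\|p-\mu_k\|\ge R_K(p)>0$. It follows that
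$$\|p-q\|\le\|p-\mu_k\|\sin(\theta+\phi).$$
Therefore $q\ne\mu_k$, and the angle between $u_k(p)$ and $u_k(q)$ is at most $\theta+\phi$. On the arc between them there is a unit vector $v_k$ with
$$\langle v_k,u_k(p)\rangle\ge\cos\theta,\qquad\langle v_k,u_k(q)\rangle\ge\cos\phi.$$
For $k>\tau$, let $v_k$ be a fixed unit vector. In both cases, $v_k$ is determined by $g_1,\dots,g_{k-1}$.

Let $\tilde P$ be the law under which the vectors $\tilde g_k=g_k-\eta v_k$ are independent standard Gaussians. On the first $k$ steps, its density with respect to $P$ is
$$\mathcal D_k=\exp\Big(\eta\sum_{j\le k}\langle g_j,v_j\rangle-k\eta^2/2\Big).$$
Define
$$X_p=\sum_{k\le\tau}\langle\tilde g_k,u_k(p)\rangle,\qquad X_q=\sum_{k\le\tau}\langle\tilde g_k,u_k(q)\rangle,\qquad X_v=\sum_{k\le\tau}\langle\tilde g_k,v_k\rangle.$$
Then
$$z_\tau(p)\ge a\tau+X_p,\qquad z_\tau(q)\ge a'\tau+X_q,\qquad\mathcal D_\tau=e^{\tau\eta^2/2+\eta X_v}.\tag{3.4}$$
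Under $\tilde P$, each of $X_p,X_q,X_v$ is a stopped martingale with second moment at most $T$. So each exceeds $\Delta$ in absolute value with probability at most $1/16$.

*Crowding.* Let $W_k=\sum_{x\in S}e^{az_k(x)}$. By convexity, $e^{\beta y}\le\cosh\beta+y\sinh\beta$ for $|y|\le1$. Together with (3.3), this gives
$$\tilde{\mathbb E}[W_k\mid g_1,\dots,g_{k-1}]\le e^{a^2/2}\sum_xe^{az_{k-1}(x)}e^{a\eta\langle v_k,u_k(x)\rangle}\le e^{a^2/2}\cosh(a\eta)\,W_{k-1}.$$
Since $\cosh(a\eta)^T\le e^{T\eta^4/2}\le e^2$, we get $\tilde{\mathbb E}W_T\le e^2ne^{a^2T/2}$.

The number of data points with $z_T(x)\ge aT-\Delta$ is at most $Qe^{-a^2T}W_T$. Its expectation under $\tilde P$ is therefore at most $e^2Qne^{-a^2T/2}=e^2QK$. So it exceeds $C$ with $\tilde P$-probability at most $1/16$.

*Proof of (i).* Let $\mathcal G_k$ be the event that $\tau=k$, that $|X_p|,|X_q|,|X_v|\le\Delta$, and that the walk is uncrowded as a key of level $k$. This event depends only on the first $k$ steps. The events $\mathcal G_k$ are disjoint, and the bounds above give $\sum_k\tilde P(\mathcal G_k)\ge3/4$.

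By (3.4), on $\mathcal G_k$ both $p$ and $q$ qualify at level $k$, and $\mathcal D_k\le Qe^{k\eta^2/2}$. Hence $N_kP(\mathcal G_k)\ge2\Lambda\tilde P(\mathcal G_k)$. The walks are independent, so the probability that no key works is at most
$$\exp\Big(-\sum_kN_kP(\mathcal G_k)\Big)\le e^{-3\Lambda/2}\le 1/M.$$

*Proof of (ii).* When $\theta=0$, we have $v_k=u_k(p)$ for $k\le\tau$. Let $\mathcal B_k$ be the event that $p$ qualifies at level $k$ and $q$ does not. On $\mathcal B_k$,
$$\mathcal D_k=e^{\eta z_k(p)-k\eta^2/2}\ge e^{k\eta^2/2}/Q.$$
The events $\mathcal B_k$ are disjoint, and by (3.4) each implies $X_q<-\Delta'$. Also $\tilde{\mathbb E}e^{-\lambda X_q}\le e^{\lambda^2T/2}$ for all $\lambda$. So the expected number of keys that violate (ii) is
$$\sum_kN_kP(\mathcal B_k)\le3\Lambda Q^2\,\tilde P[X_q<-\Delta']\le3\Lambda Q^2e^{-\Lambda^{3/5}/2}\le\delta^2.\qquad∎$$

**Theorem 14.** *Let $S$ be any data set, let $\theta,\phi\ge0$ with $\theta+\phi<\pi/2$, and let $K=n/M^{\cos^2\theta}$. For every seed, Centered LSH stores at most $M^{\sin^2\theta+O(\epsilon)}$ copies of each point, has load at most $KM^{O(\epsilon)}$, and has*
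$$f_q\le M^{\sin^2\phi+O(\epsilon)}.$$
*If $\theta=0$, it stores at most one copy of each point and has load at most $\lceil(1+3\delta)n/M\rceil$. For every $q\in\mathbb R^d$ and $p\in S$ with*
$$\|p-q\|\le R_K(p)\sin(\theta+\phi),$$
*the query $q$ reaches $p$ with probability at least $1-\delta$.*

*Proof.* Since $n'=\sigma n\ge KM$, the group size is $b\le\lceil120Q/\delta^4\rceil=M^{O(\epsilon)}$. We have $f_q\le bL(\phi)$, and the packing rule gives the load bounds.

Lemma 13(i) provides an uncrowded key for which both $p$ and $q$ qualify. If $\theta>0$, then by Lemma 12 both use this key. If $\theta=0$, then $p$ is stored under some key. The query qualifies for that key by Lemma 13(ii), and probes it by Lemma 12. Together with Lemma 4, the failure probability is in both cases at most $2/M+2\delta^2\le\delta$. ∎

**Remark 15.** The placement depends on neither $\phi$ nor a search radius. For $\theta=0$, one balanced placement thus serves all queries at all scales. With $K=n/M$, a query $q$ reaches a point $p$ within
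$$M^{\|p-q\|^2/R_K(p)^2+O(\epsilon)}$$
calls, with probability at least $1-\delta$. The price is a larger router, which stores $M^{1+O(\epsilon)}$ vectors and evaluates every walk on the query. Building it takes that many weighted geometric medians, which we treat as exact.

## 4 Lower Bounds

Both lower bounds use the cube $\{-1,1\}^d$ with its uniform probability measure $\operatorname{vol}$. A pair $(x,y)$ is *$\alpha$-correlated* if its coordinate pairs are independent, with uniform marginals and $\mathbb Ex_iy_i=\alpha$. For complex $w$, the noise operator $\mathrm T_w$ multiplies the degree-$j$ part of a function by $w^j$. We use two known facts.

**Fact 16** (Two-function hypercontractivity [16, Chapter 10]). *Let $(x,y)$ be $\alpha$-correlated with $0<\alpha<1$, and let $u,v>0$ satisfy $uv=\alpha^2$. Then for all sets $A,B$,*
$$\Pr[x\in A,\ y\in B]\le\operatorname{vol}(A)^{1/(1+u)}\operatorname{vol}(B)^{1/(1+v)}.$$

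**Fact 17** (Liskevich and Perelmuter [17]). *For $1<\beta<\infty$, a symmetric Markov semigroup $P_z$ is a contraction on complex $L^\beta$ whenever $|\arg z|\le\arccos|1-2/\beta|$. In particular, this applies to $P_z=\mathrm T_{e^{-\gamma z}}$ for any $\gamma>0$.*

In this section $M\to\infty$ and $d/\ln M\to\infty$.

**Theorem 18.** *Fix $\theta\ge0$ and $\phi>0$ with $\theta+\phi<\pi/2$, and let $r=R\sin(\theta+\phi)$. There is a set $S\subset\mathbb R^d$ of $n=2^d$ points with the following properties.*

*(i) $S$ is $(R,n/M)$-spread, and each of its points has at most $n/M$ points of $S$ at distance less than $\sqrt2R$.*

*(ii) Suppose a scheme for $S$ has load at most $nM^{-\cos^2\theta+o(1)}$, and each query reaches each point within distance $r$ with probability at least $M^{-o(1)}$. Then some query has $\mathbb Ef_q\ge M^{\sin^2\phi-o(1)}$.*

*Proof.* Let $\gamma=\sqrt{2\Lambda/d}=o(1)$. Rescale so that $R^2=(1-\gamma)d$, and take $S=\{-1,1\}^d$.

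If $x\in S$ and $\|x-z\|<R$, then $\langle x,z\rangle>(\gamma d+\|z\|^2)/2\ge\|z\|\sqrt{\gamma d}$. By Hoeffding's inequality, this holds for at most a fraction $e^{-\gamma d/2}\le1/M$ of $S$. If $x,p\in S$ and $\|x-p\|<\sqrt2R$, then $\langle x,p\rangle>\gamma d$. This holds for at most a fraction $e^{-\gamma^2d/2}=1/M$ of the points $x$. This proves (i).

For (ii), fix $\theta'>\theta$ and $\phi'>0$ with $\omega:=\theta'+\phi'<\theta+\phi$, and let $\alpha=\cos\omega$. For an $\alpha$-correlated pair, $\|x-\alpha y\|^2/d$ tends to $\sin^2\omega$ in probability. So the query $\alpha y$ lies within distance $r$ of $x$ with probability $1-o(1)$.

Take $u=\alpha\sin\theta'/\sin\phi'$ and $v=\alpha\sin\phi'/\sin\theta'$. Then $uv=\alpha^2$, and
$$1+u=\frac{\sin\omega\cos\theta'}{\sin\phi'},\qquad1+v=\frac{\sin\omega\cos\phi'}{\sin\theta'},\qquad\frac{\cos^2\theta'}{1+u}+\frac{\cos^2\phi'}{1+v}=1.$$

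Let $B_i=\{y:i\in F(\alpha y)\}$ and $f=\max_y\mathbb Ef_{\alpha y}$, so that $\mathbb E\sum_i\operatorname{vol}(B_i)\le f$. For large $M$, the load bound gives $\operatorname{vol}(S_i)\le M^{-\cos^2\theta'}$. By Fact 16 and Jensen's inequality,
$$M^{-o(1)}\le\mathbb E\sum_{i=1}^M\Pr_{x,y}[x\in S_i,\ y\in B_i]\le M^{1-\frac{\cos^2\theta'}{1+u}}\Big(\frac fM\Big)^{\frac1{1+v}}=\big(fM^{-\sin^2\phi'}\big)^{\frac1{1+v}}.$$
Thus $f\ge M^{\sin^2\phi'-o(1)}$, and $\phi'$ can be taken arbitrarily close to $\phi$. ∎

This matches Theorem 14. With $\theta=0$ it matches Theorem 9, and with $cr=\sqrt2R$ it matches Corollary 10. The router is unrestricted, so the bound also covers queries that choose machines adaptively over several rounds.

The next theorem shows that the exponent $2/c^2$ cannot be reached through a pairwise guarantee of the kind proved in [1], whatever hash family is used.

**Theorem 19.** *Fix $c>\sqrt2$. Let $h$ be a random map from $\mathbb R^d$ to keys, and let $F$ be a jointly distributed random map from $\mathbb R^d$ to sets of keys. Suppose that:*

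- *$\Pr[h(x)=h(y)]\le1/M$ whenever $\|x-y\|\ge cr$;*
- *$\Pr[h(x)\in F(y)]\ge M^{-o(1)}$ whenever $\|x-y\|\le r$;*
- *$\mathbb E|F(y)|\le f$ for all $y$.*

*Then $f\ge M^{4c^2/(c^4+4)-o(1)}$.*

*Proof.* Fix $0<s<1$ and $\tau>c^2/2$. Choose a constant $\gamma>0$ with $1-e^{-2\gamma\tau}>c^2\gamma$, and rescale so that $r^2=2\gamma d$. Let
$$f_1=(M/2)^{2/(\tau/s+s/\tau)}.$$
We show that $f\le f_1$ is impossible for large $M$. Letting $s\to1$ and $\tau\to c^2/2$ then proves the theorem.

Let $P_z=\mathrm T_{e^{-\gamma z}}$. For each key $i$, define the subsets $A_i=\{x:h(x)=i\}$ and $B_i=\{y:i\in F(y)\}$ of the cube, and let
$$g(z)=\mathbb E\sum_i\langle P_z\mathbf 1_{A_i},\mathbf 1_{B_i}\rangle.$$
This is a polynomial in $e^{-\gamma z}$. We have $\sum_i\operatorname{vol}(A_i)=1$, and if $f\le f_1$ then $\mathbb E\sum_i\operatorname{vol}(B_i)\le f_1$. We need three estimates.

First, an $e^{-\gamma}$-correlated pair has squared distance concentrated around $2d(1-e^{-\gamma})<r^2$. Hence
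$$g(1)\ge M^{-o(1)}.\tag{4.1}$$

Second, an $e^{-2\gamma\tau}$-correlated pair is at distance at least $cr$, except with probability exponentially small in $d$. Hence $\mathbb E\sum_i\|P_\tau\mathbf 1_{A_i}\|_2^2\le2/M$. The norm $\|P_z\mathbf 1_{A_i}\|_2$ depends only on $\operatorname{Re}z$, so the Cauchy–Schwarz inequality gives
$$|g(z)|\le\sqrt{2f_1/M}\qquad\text{for }\operatorname{Re}z=\tau.\tag{4.2}$$

Third, apply Fact 17 with $1/\beta=(1+\cos\arg z)/2$, and use Hölder's inequality twice. This gives
$$|g(z)|\le\mathbb E\sum_i\operatorname{vol}(A_i)^{1/\beta}\operatorname{vol}(B_i)^{1-1/\beta}\le f_1^{(1-\cos\arg z)/2}\tag{4.3}$$
for nonreal $z$ with $\operatorname{Re}z\ge0$. By continuity, the final bound also holds for real $z>0$.

Now consider
$$G(z)=g(z)\,f_1^{(z/s+s/z-2)/4}\qquad\text{on}\qquad\Omega=\{z:|z|>s,\ 0<\operatorname{Re}z<\tau\}.$$
The function $G$ is bounded and analytic on $\Omega$, and continuous up to the boundary. We check that $|G|\le1$ on each part of the boundary.

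- On the arc $|z|=s$ and on the imaginary axis, $\operatorname{Re}(z/s+s/z)=2\cos\arg z$. So (4.3) gives $|G|\le1$.
- On the line $\operatorname{Re}z=\tau$, (4.2) gives $|G|\le\sqrt{2/M}\,f_1^{(\tau/s+s/\tau)/4}=1$.

By the Phragmén–Lindelöf principle, $|G|\le1$ throughout $\Omega$. Since $1\in\Omega$, we get $g(1)\le f_1^{-(s+1/s-2)/4}$. This is polynomially small in $M$, which contradicts (4.1). ∎

## 5 Related Work

LSH is due to Indyk and Motwani [2]. Panigrahy [3] traded hash tables for extra probes, and related the number of probes to the entropy of a neighbor's hash value. Bahmani, Goel and Shinde [1] formulated the tradeoff between network cost and load that we study.

The closest work is that of Andoni, Laarhoven, Razenshteyn and Waingarten [6], together with [4, 5, 23]. For random data on a sphere, the curve $\sin(\theta+\phi)=r/R$ is a reparametrization of their space–time tradeoff. What is new here is that every data set attains this curve with its own local radius, and that an oblivious router attains the single-copy end on all spread data. This does not conflict with the optimality results of [6]. Their hard instances lie in a ball of radius about $cr/\sqrt2$, so they are not spread at radius $cr$.

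Mou and Wang [20] also improve the analysis of LSH for dispersed data, by counting near pairs. Gottesbüren, Dhulipala, Jayaram and Łącki [21] show how to route a query, for a given partition, to a machine that holds some approximate nearest neighbor. Their theorem does not bound the number of machines needed to reach a specified neighbor. Consistent geometric hashing [22] bounds the number of cells that meet a whole ball, with bounds that depend on the dimension.

Several components of our schemes are borrowed. The embedding $\psi$ is that of Rahimi and Recht [10], and Christiani [5] used such embeddings for filtering. Product codebooks and their enumeration come from Becker, Ducas, Gama and Laarhoven [9]. Passing overflow to a fresh table is the idea of multilevel hashing [11]. The process in Lemma 6 is Eldan's stochastic localization [12], in the Bayesian form described in [13], and the formula for $\Psi'$ is an analogue of the identity of Guo, Shamai and Verdú [14]. Repeated recentering is central to data-dependent hashing [7, 6], and [8] stores the points closest to the mean at each node of a tree.

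Theorem 18 follows the standard hypercontractive method of [18, 5, 6]. Theorem 19 builds on the use of the noise semigroup by O'Donnell, Wu and Zhou [19], and extends it to complex times.

## 6 Conclusions

We showed that reaching the neighbors of a query on $M$ evenly loaded machines costs $M^{r^2/R^2\pm o(1)}$ network calls in the worst case, and that an oblivious router achieves this. We also found the exact tradeoff with replication, and showed that pairwise collision guarantees cannot reach the optimal exponent.

The results are asymptotic. The lower-order factors are large, and we have run no experiments. The lower bound of Theorem 18 concerns reaching each near neighbor when points are stored whole, and does not apply to the easier task of returning one approximate neighbor. We leave open whether an oblivious router can attain the tradeoff of Theorem 14 on spread data when $\theta>0$.
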